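# Near-Optimal Vertical Federated Learning under Arbitrary Party Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex training on vertically partitioned data when each party's number of local iterations varies arbitrarily between rounds. The convergence theorem of Castiglia, Wang, and Patterson for Flex-VFL covers such schedules, but its $R^{-1/2}$ rate over $R$ rounds does not improve as parties get faster. We associate a linear program with each schedule and give an algorithm whose expected squared gradient norm is at most the program's value, up to logarithmic factors, once that value is below an explicit threshold. The algorithm needs no forecast of the speeds and allows different local optimizers. We prove a matching lower bound for randomized methods, provided that each party either runs at most $\sqrt B$ iterations per round with batch size $B$, or has mini-batch variance at least the target error. Without noise, the bounds match up to absolute constants for all speeds.

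## I. Introduction

In vertical federated learning (VFL), several parties hold different features of the same samples, and each trains one block of a shared model. Communication is costly, so parties run several local iterations between exchanges. Their speeds differ and change over time. A slow party cannot be replaced, since nobody else can update its block.

Castiglia, Wang, and Patterson [1] proposed Flex-VFL for this setting. In round $r$, party $k$ runs the $\tau_k^r$ iterations that fit within a timeout. For local SGD, their Theorem 1 depends on speeds and learning rates only through the products $\eta_k^r\tau_k^r$. After tuning, it bounds the expected squared gradient norm by
$$O\Big(L\Delta/R+\sqrt{L\Delta\sigma^2/R}\Big),\tag{1}$$
where $L$ is the smoothness constant, $\Delta$ the initial gap, and $\sigma^2$ the total mini-batch variance. The speeds have disappeared. (The choice $\eta=1/\sqrt{\tau R}$ discussed in [1] leaves a noise term of order $\sqrt{\tau/R}$.)

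This leaves two questions. *What is the best accuracy that a given schedule of speeds permits? Can it be reached without knowing the schedule, while parties keep their own optimizers?*

Our contributions are as follows.

1. We define a linear program with value $\mathcal E$ for each schedule, and propose Nested Flex-VFL, which attains error $\tilde O(\mathcal E)$ (Theorem 1). Our smoothness assumptions follow from that of [1].
2. We prove a lower bound $\tilde\Omega(\mathcal E)$ under the condition in the abstract, even for methods that know the schedule (Theorem 2).
3. We bound $\mathcal E$ explicitly by a speed-dependent $R^{-1}$ term plus an $R^{-2/3}$ noise term. This improves (1) and is tight for constant speeds (Corollary 1).
4. Without noise, we give the optimal error up to constants in terms of a simple interval count (Corollary 2).

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithm, Section V states the results, and Section VI concludes. Proofs are in the Appendix.

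## II. Related Work

Local iterations in VFL are analyzed in [2], [3], asynchronous updates in [4], and cached updates in [5]. The closest work is [1], which allows time-varying speeds and represents local optimizers as in FedNova [6].

Several works show that local computation helps when blocks are weakly coupled. Zindari et al. [7] treat strongly monotone games, and our Assumption 2 is a mean-square form of their coupling condition. Luo et al. [8] obtain optimal communication bounds for convex-concave saddle problems. In both works, the method chooses the amount of local work.

When every worker can differentiate with respect to the whole model, Tyurin and Richtárik [9] and Tyurin [10] determine optimal time complexities for fixed and arbitrary speeds. Tovmasyan et al. [11] add variance reduction. Our synchronization test is modeled on that of Malenia SGD [9]. Those results do not address the partition of variables among parties.

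The exponent $2/3$ is known from centralized variance reduction [12]–[14]. Our gradient estimator is a dyadic form of the nested estimator of Zhou et al. [13]; see also [15]. Our lower bound uses the chain functions and random embeddings of Carmon et al. [16], the gated Bernoulli noise of Arjevani et al. [17], and the splitting of a chain among machines from [18]. The switching costs in our program resemble those of metrical task systems [19].

To our knowledge, the linear program and both reductions to it are new. A slow run of our algorithm yields a feasible point, and a feasible point yields a hard instance.

## III. System Model and Problem Formulation

The model is $\Theta=(\theta_0,\dots,\theta_K)$ with $K\ge1$. We count the server as party $0$. The objective is
$$F(\Theta)=\frac1N\sum_{i=1}^N l_i(\Theta),$$
where the differentiable loss $l_i$ depends on $\theta_k$, for $k\ge1$, through party $k$'s embedding of sample $i$. Training starts at $0$, and $F(0)-\inf F\le\Delta$. We write $\Theta[k\leftarrow y]$ for $\Theta$ with block $k$ replaced by $y$, and $\mathbb E_i$ for the average over samples. The following hold for all $k,y,\Theta,\Theta'$.

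**Assumption 1 (Local smoothness).**
$$\mathbb E_i\|\nabla_kl_i(\Theta[k\leftarrow y])-\nabla_kl_i(\Theta)\|^2\le L_k^2\|y-\theta_k\|^2.$$

**Assumption 2 (Coupling).** For some $0<\delta\le\min_kL_k$,
$$\sum_k\mathbb E_i\|\nabla_kl_i(\Theta')-\nabla_kl_i(\Theta[k\leftarrow\theta_k'])\|^2\le\delta^2\|\Theta'-\Theta\|^2.$$

**Assumption 3 (Bounded variance).** $\mathbb E_i\|\nabla_kl_i(\Theta)-\nabla_kF(\Theta)\|^2\le s_k^2$.

If every $l_i$ is $L$-smooth, as in [1], then Assumptions 1 and 2 hold with $L_k=\delta=2L$. To see this, add and subtract $\nabla_kl_i(\Theta)$. Terms of the loss that involve only one block do not contribute to $\delta$, so $\delta$ can be much smaller than $L$.

A batch consists of $B$ independent uniform sample IDs, so the mini-batch variance bound is $\sigma_k^2=s_k^2/B$. The *schedule* $(\tau_k^r)$ is an arbitrary array of positive integers that does not depend on the samples.

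A *method* is a randomized procedure that runs for rounds $r=0,\dots,R-1$ and then outputs a point $\hat\Theta$. At the start of each round, it keeps the current batch or replaces it with a fresh one. Party $k$ then makes $\tau_k^r$ queries, its local iterations. A query at $\Theta$ returns $l_i(\Theta)$ and $\nabla_kl_i(\Theta)$ for all $i$ in the current batch. It may depend on everything any party saw in earlier rounds, and on the party's own answers in this round. Flex-VFL is such a method.

We also use the notation
$$\bar\tau_k^r=\min\{\tau_k^r,\sqrt B\},\qquad S_+^2=\sum_kL_k^2s_k^2,\qquad S_-^2=\sum_k\frac{s_k^2}{L_k^2},\qquad \epsilon_0=\min\Big\{\sqrt{\delta\Delta},\frac{\Delta}{S_-}\Big\},$$
with $\Delta/0=\infty$. For an interval $I$ of rounds, $\tau_k(I)$ and $\bar\tau_k(I)$ denote sums over $I$.

## IV. Algorithm

Nested Flex-VFL proceeds in *phases*. In phase $p$, party $k$ takes $m_k$ steps from a common model $\Theta^p$, with the other blocks frozen. It attempts these steps at $\ell$ levels of precision, called *threads*. The phase ends when the finished threads are jointly precise enough.

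Fix a target $\epsilon>0$, and let $\alpha$ be the constant in Assumption 4 below. Let $\ell$ be the least positive integer with $4^{-\ell}\sum_ks_k^2\le\epsilon^2/8$. Let $m_k$ be the power of two in $[L_k/\delta,2L_k/\delta)$, and set
$$\gamma=\frac{\alpha}{16\delta\sqrt\ell},\qquad\eta_k=\frac\gamma{m_k}.$$

**Threads.** Party $k$ has threads $(k,J)$ for $0\le J<\ell$. A thread numbers its steps in phase $p$ by $t\in T_p=[pm_k,(p+1)m_k)$. It starts from $y_{pm_k}=\theta_k^p$ and writes $X_t=\Theta^p[k\leftarrow y_t]$. Given an estimate $v_t$ of $\nabla_kF(X_t)$, its optimizer returns a direction $d_t$, and it moves by $-\eta_kd_t$. The point reached after $m_k$ steps is its *proposal*.

**Tasks.** The *level* $\nu(t)$ is the largest $j\le J$ such that $2^j$ divides $t$. Put $t^-=t-2^{\nu(t)}$ and $W_t=[t,t+2^{\nu(t)})$. *Task* $t$ computes
$$v_t=\begin{cases}\operatorname{avg}_i\nabla_kl_i(X_t),&\nu(t)=J,\\ v_{t^-}+\operatorname{avg}_i\big[\nabla_kl_i(X_t)-\nabla_kl_i(X_{t^-})\big],&\nu(t)<J,\end{cases}\tag{2}$$
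averaging over $4^{\nu(t)}$ batch entries that the thread has not used before. Unrolling (2) visits exactly the tasks $t'$ with $t\in W_{t'}$.

Task $t$ is *due* in phase $p$ if $W_t$ meets $T_p$. A thread always works on its smallest incomplete due task, and is *finished* when none remains. Completed estimates and partial sums are kept across phases.

A due task $t>pm_k$ involves only the thread's points in phase $p$. A due task $t\le pm_k$ involves only the models
$$\Theta^q,\qquad q=2^a\lfloor p/2^a\rfloor,\quad0\le a<\ell.\tag{3}$$
Thus (2) is well defined even if the thread left earlier phases unfinished.

**Frames.** Rounds are grouped into *frames* of $2\ell$ rounds that share one batch. A final incomplete frame is unused. Within a frame, a party gives *turns* of two queries to its threads in cyclic order. In a turn, the thread gives its current task as many unused batch entries as the task still needs, or all that remain. Different threads may use the same entries.

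**Algorithm 1: Nested Flex-VFL**

1. Set $p=0$ and $\Theta^0=0$.
2. For each frame:
   - Draw a fresh batch. Exchange its embeddings and the server parameters at the models (3).
   - Each party gives turns to its threads until the frame ends.
   - Party $k$ reports $n_k$, the index of its first unfinished thread, or $\ell$ if all are finished.
   - If every $n_k\ge1$ and $\sum_ks_k^24^{-n_k}\le\epsilon^2/4$, *select* the threads $(k,n_k-1)$. Let their proposals form $\Theta^{p+1}$, and increase $p$.
3. Draw a completed phase $p$ uniformly. Each party outputs $y_t$ from its selected thread, with $t$ uniform in $T_p$.

The timing of all tasks, the selected threads, and the number $P$ of completed phases depend on the schedule but not on the samples.

Optimizers are restarted in each phase and may differ across parties and phases. Each $d_t$ is determined by the estimates received so far.

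**Assumption 4 (Local optimizers).** For some $\alpha\in(0,1]$, every run of $m_k$ steps satisfies
$$2\sum_t\langle v_t,d_t\rangle\ge\alpha\sum_t\big(\|v_t\|^2+\|d_t\|^2\big).$$

This covers the optimizers named in [1]. The second and third cases below use the identity $2\langle v,d\rangle=\|v\|^2+\|d\|^2-\|d-v\|^2$.

- **SGD and variable learning rates.** If $d_t=A_tv_t$ with $\alpha I\preceq A_t\preceq I$, the inequality holds term by term.
- **Momentum.** If $d_t=\rho d_{t-1}+v_t$ from a zero buffer, then $\sum\|d_t-v_t\|^2\le\rho^2\sum\|d_t\|^2$. So $\alpha=1-\rho^2$ works.
- **Proximal updates.** If $d_t=v_t+\mu(y_t-\theta_k^p)$, Cauchy–Schwarz gives $\sum\|d_t-v_t\|^2\le\frac12\mu^2\gamma^2\sum\|d_t\|^2$. So $\alpha=1/2$ works when $0\le\mu\le1/\gamma$.

*Communication cost:* At most $\ell$ snapshots of embeddings are sent at the start of a frame, whereas Flex-VFL sends $2\ell$ during the same rounds. The only additional messages are counters.

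## V. Analysis

We first define the linear program. For a party $k$, an integer $J\ge0$, and an interval $I$ of rounds, let
$$h_{k,J}(I)=\min\Big\{\bar\tau_k(I),\ \min_{1\le j\le J}\big(2^j+2^{-j}B|I|\big)\Big\},$$
where the inner minimum is absent for $J=0$. Let $H_{k,J}(I)$ be the least sum of $h_{k,J}$ over a partition of $I$ into intervals. A *stall* is a triple $A=(k,J,I)$, with cost
$$c_A=\begin{cases}1/\delta,&|I|=1,\\1/\delta+H_{k,J}(I)/L_k,&|I|\ge2.\end{cases}$$
Shortening $I$ does not increase $h$, $H$, or $c$.

Let $\mathcal E$ be the largest $e$ for which finitely supported weights $u_A\ge0$ satisfy
$$\begin{aligned}
\sum_{A:\,r\in I_A}u_A&\ge e&&\text{for all }r&&\text{(coverage)},\\
\sum_Ac_Au_A&\le\Delta&&&&\text{(cost)},\\
\sum_{A:\,k_A=k,\ r\in I_A}(4^{J_A}-1)u_A&\le s_k^2&&\text{for all }k,r&&\text{(load)}.
\end{aligned}\tag{4}$$
If $4^j>4BR$, level $j-1$ gives a smaller term in $h$ than level $j$. So we may restrict to $4^J\le4BR$, and the program is finite. One-round stalls show that $\mathcal E\ge\delta\Delta/R$.

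A stall describes how an objective can keep the gradient large during $I$. Party $k$ faces a descent that needs more iterations or more samples than it has. The weight $u_A$ is the squared gradient maintained in this way, and $c_Au_A$ is the decrease in $F$ that this uses. Moving the difficulty to another party costs $1/\delta$.

For a completed phase $p$, define $V_p$, $D_p$, and $Z_p$ by applying $\sum_km_k^{-1}\sum_{t\in T_p}$ to
$$\|v_t\|^2,\qquad\|d_t\|^2,\qquad\|v_t-\nabla_kF(X_t)\|^2,$$
respectively, along the selected threads. The first two lemmas bound the error in terms of $P$ under Assumptions 1–4.

**Lemma 1.** $\sum_{p<P}\mathbb EZ_p\le P\epsilon^2+5\ell\delta^2\gamma^2\sum_{p<P}\mathbb ED_p$.

**Lemma 2.** If $P\ge1$, then
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\le\frac1{\alpha^2}\Big(\frac{384\sqrt\ell\,\delta\Delta}P+27\epsilon^2\Big).$$

The next lemma is the main step. If few phases are completed, then stalls can cover all rounds at low cost.

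**Lemma 3.** Let $e=\epsilon^2/8$. There are weights with coverage at least $e$, loads at most $\ell s_k^2$, and cost at most
$$217\,\ell^2e(P+1)/\delta+24\,\ell^2\sqrt e\,S_-.$$

**Theorem 1.** Under Assumptions 1–4, for every schedule and every $\epsilon$ with $512\,\ell^{5/2}\mathcal E\le\epsilon^2\le\epsilon_0^2$, Algorithm 1 satisfies
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\le411\,\epsilon^2/\alpha^2.$$

Here $\ell=O\big(\log(2+R\sum_ks_k^2/(\delta\Delta))\big)$, so the smallest admissible target gives error $\tilde O(\mathcal E/\alpha^2)$. A target above $\epsilon_0$ can be handled by increasing $\Delta$.

For the converse, let $\sigma_*$ be the least $\sigma_k$ among parties with $\max_r\tau_k^r>\sqrt B$, or $\infty$ if there are none. Let $\Lambda=\log_2(2(K+1)BR)$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every schedule, all parameters, and every method, some instance satisfying Assumptions 1–3 with initial gap at most $\Delta$ has
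$$\mathbb E\|\nabla F(\hat\Theta)\|^2\ge\frac c\Lambda\min\{\mathcal E,\sigma_*^2\}.$$
If all $s_k=0$, the factor $\Lambda$ can be omitted.

So in the range of Theorem 1, the minimax error is $\tilde\Theta(\mathcal E)$ whenever $\sigma_*^2\ge\mathcal E$. Two corollaries make this explicit.

**Corollary 1.** Let $L_*=\max\{\delta,\max_{k,r}L_k/\bar\tau_k^r\}$ and
$$U=\frac{L_*\Delta}R+\Big(\frac{S_+\Delta}{BR}\Big)^{2/3}.$$
Every schedule has $\mathcal E\le2U$. If each party's speed is constant, then $\mathcal E\ge\frac1{10}\min\{U,\epsilon_0^2\}$.

Under the smoothness assumption of [1] alone, this replaces (1) by
$$\tilde O\bigg(\frac{L\Delta}R+\Big(\frac{L\sigma\Delta}{\sqrt B\,R}\Big)^{2/3}\bigg).$$
Centralized variance reduction [12], run synchronously, also has this rate, without logarithms. Corollary 1 goes further in both terms. It replaces $L$ by $L_*$, which can be smaller by a factor of $\sqrt B$. It also weights each party's noise by that party's own smoothness. For varying speeds, $\mathcal E$ can be much smaller than $U$, as the example below shows.

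**Corollary 2.** Suppose all $s_k=0$. Let $P^*$ be the largest number of disjoint intervals $I$ such that $\tau_k(I)\ge L_k/\delta$ for every $k$. If $P^*\ge512$, the minimax error is $\Theta(\delta\Delta/P^*)$, with absolute constants and no restriction on the speeds.

**Effect of heterogeneous speeds:** The order of the rounds matters. Take two noise-free parties with $L_k=m\delta$ for an integer $m$, and an even $R\ge512m$. In each round, one party has speed $m$ and the other has speed $1$. If they alternate, then $P^*\ge R/2$, and the optimal error is $\Theta(\delta\Delta/R)$. If they swap only once, halfway through, then $\lfloor R/m\rfloor\le P^*\le R/m+1$. The optimal error is then larger by a factor of order $m$. The two schedules have the same average speeds and the same slowest speed in every round.

**Effect of heterogeneous optimizers:** The optimizers enter only through $\alpha$. Any mixture with $\alpha$ bounded below attains the bound. Where the theorems match, no choice of optimizer improves the worst-case error by more than logarithmic factors.

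## VI. Conclusion

We characterized the accuracy of VFL under arbitrary party speeds by a linear program, and attained it with a modification of Flex-VFL. The algorithm needs the constants $L_k$, $\delta$, and $s_k$, but no knowledge of future speeds.

Some gaps remain. With noise, the bounds differ by logarithms, and they need not match if a party exceeds $\sqrt B$ iterations while $\sigma_k^2<\mathcal E$. The noisy hard instances meet the smoothness bounds in mean square, not sample by sample. They have large dimension and sample size, and the lower bound does not cover methods that revisit discarded batches, such as [5].

## Appendix

### A. Proof of Lemma 1

We use $L_k\eta_k\le\delta\gamma$ and, by Cauchy–Schwarz,
$$\|\Theta^{p+1}-\Theta^p\|^2\le\gamma^2D_p.\tag{5}$$

Fix a thread. Let $\xi_t$ be the sample average in (2) minus the corresponding average over the dataset. Then
$$v_t-\nabla_kF(X_t)=\sum_{t':\,t\in W_{t'}}\xi_{t'}.$$
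These tasks are carried out in increasing order, on batch entries at deterministic positions. When a task begins, its evaluation points and all earlier terms are determined by earlier frames and by entries the thread has already used. Its own entries are independent of these. Hence the terms are orthogonal in expectation, and their second moments add.

Consider the selected threads of phase $p$. There are three kinds of terms.

*Top level.* Each $t$ has exactly one term of level $J=n_k-1$, with second moment at most $s_k^24^{-J}$. By the test in Algorithm 1, these contribute at most $\epsilon^2$ to $\mathbb EZ_p$.

*Level $j<J$, with $t'>pm_k$.* Assumption 1 gives
$$\mathbb E\|\xi_{t'}\|^2\le4^{-j}L_k^2\,\mathbb E\|y_{t'}-y_{t'-2^j}\|^2\le2^{-j}\delta^2\gamma^2\sum_{t'-2^j\le t<t'}\mathbb E\|d_t\|^2.$$
This term occurs for $2^j$ steps. For fixed $j$, the summation ranges are disjoint subsets of $T_p$. The contribution to $\mathbb EZ_p$ is at most $\ell\delta^2\gamma^2\mathbb ED_p$.

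*Level $j<J$, with $t'\le pm_k$.* Here $t'=qm_k$ and $2^j=2^am_k$, where $0\le a<\ell$, $q$ is an odd multiple of $2^a$, and $q\le p<q+2^a$. Since $m_k\ge\max\{1,L_k/\delta\}$, Assumptions 1 and 2 imply
$$\sum_km_k^{-2}\,\mathbb E_i\|\nabla_kl_i(\Theta')-\nabla_kl_i(\Theta)\|^2\le4\delta^2\|\Theta'-\Theta\|^2.$$
By (5), the terms with a given pair $(a,q)$ therefore contribute at most
$$4^{1-a}\delta^2\,\mathbb E\|\Theta^q-\Theta^{q-2^a}\|^2\le4\cdot2^{-a}\delta^2\gamma^2\sum_{q-2^a\le p'<q}\mathbb ED_{p'}$$
to each of at most $2^a$ phases. For fixed $a$, these ranges are disjoint. The total over all phases is at most $4\ell\delta^2\gamma^2\sum_p\mathbb ED_p$.

Adding the three contributions proves the lemma. ∎

### B. Proof of Lemma 2

By Jensen's inequality, Assumptions 1 and 2 also hold with $F$ in place of $l_i$. Integrating the coupling inequality along the segment from $\Theta$ to $\Theta'$ gives
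$$F(\Theta')-F(\Theta)\le\sum_k\big[F(\Theta[k\leftarrow\theta_k'])-F(\Theta)\big]+\frac\delta2\|\Theta'-\Theta\|^2.$$
With the other blocks frozen, one step of party $k$ changes $F$ by at most
$$\eta_k\Big(-\langle v_t,d_t\rangle+\frac\alpha4\|d_t\|^2+\frac1\alpha\|v_t-\nabla_kF(X_t)\|^2+\frac{\delta\gamma}2\|d_t\|^2\Big).$$
Summing, and using Assumption 4 and (5), we get
$$F(\Theta^{p+1})-F(\Theta^p)\le\gamma\Big(-\frac\alpha2V_p-\frac\alpha4D_p+\delta\gamma D_p+\frac{Z_p}\alpha\Big).$$

Let bars denote expectations averaged over $p<P$. Lemma 1 reads $\bar Z\le\epsilon^2+\frac{5\alpha^2}{256}\bar D$, and $\delta\gamma\le\alpha/16$. Telescoping gives
$$\frac\alpha8(\bar V+\bar D)\le\frac\Delta{\gamma P}+\frac{\epsilon^2}\alpha.$$
An output drawn from phase $p$ satisfies $\|\hat\Theta-\Theta^p\|^2\le\gamma^2D_p$. Assumption 2 then gives
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\le3(\bar V+\bar Z+\delta^2\gamma^2\bar D)\le3(\bar V+\bar D+\epsilon^2).$$
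Substituting the value of $\gamma$ completes the proof. ∎

### C. Proof of Lemma 3

We include the incomplete phase $P$. Let $I_p$ be the union of the frames of phase $p$ after which the test failed. It is an interval, and at most $2\ell(P+1)$ rounds lie outside all the $I_p$.

**Step 1: weights on unfinished threads.** If $I_p$ is empty, set $\pi_p=0$. Otherwise consider the reports $n_k$ at the end of $I_p$.

If some $n_k=0$, put weight $e$ on one such thread $(k,0)$. If not, then $\sum_ks_k^24^{-n_k}>2e$. Parties with $n_k=\ell$ contribute at most $e$ to this sum. We can therefore distribute weight $e$ among the threads $(k,n_k)$ with $n_k<\ell$, giving each at most $s_k^24^{-n_k}$.

In both cases, the weights $\pi_p(k,J)$ sum to $e$, are supported on threads that are unfinished throughout $I_p$, and satisfy
$$\pi_p(k,J)\le s_k^24^{-J}\qquad(J\ge1).\tag{6}$$

**Step 2: charging time to tasks.** Suppose thread $(k,J)$ is unfinished at the end of a frame $\mathcal F$. Let $\Sigma$ be the sum of $2^{\nu(t)}$ over its tasks that receive samples in $\mathcal F$. We claim that
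$$h_{k,J}(\mathcal F)\le4\ell\Sigma.\tag{7}$$
The thread has at least $\lfloor\tau_k(\mathcal F)/(2\ell)\rfloor\ge\max\{1,\tau_k(\mathcal F)/(4\ell)\}$ turns. If it does not use up the batch, each turn completes a task, and (7) follows.

Otherwise, let $j$ be the highest level among these tasks, so that $B\le2^j\Sigma$. If $j=0$, then $\bar\tau_k(\mathcal F)\le2\ell B\le2\ell\Sigma$. If $j\ge1$, then $2^j+2^{-j}B\cdot2\ell\le3\ell\Sigma$. This proves (7).

Once begun, a task remains current until it is completed or ceases to be due. Indeed, if it is still due after a phase change, all smaller due tasks were already due and have been completed. So it receives samples in consecutive frames, and takes the whole batch in all of them except possibly the first and last.

For a task of level $j\ge1$, define its *core* as the union of the frames in which it takes the whole batch. This is an interval of at most $4^j/B$ frames. A nonempty core therefore satisfies
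$$h_{k,J}(\text{core})\le3\ell\,2^j.\tag{8}$$
Every task receives samples in at most two frames outside the thread's cores.

**Step 3: the stalls.** Call a task *long* if $2^{\nu(t)}>m_k$, and *short* otherwise. A short task is due in just one phase. A thread has at most $\ell-1$ long tasks due in a phase, since they have distinct positive levels.

For a long task $t$ of thread $(k,J)$, let $\bar\pi_t$ be the maximum of $\pi_p(k,J)$ over the phases in which it receives samples. Tasks that receive no samples are ignored. Place the following weights.

- For each round outside the $I_p$, put weight $e$ on a one-round stall with $J=0$.
- For each long task with a nonempty core, put weight $\bar\pi_t$ on $(k,J,\text{core})$.
- For each $p$ and each thread, remove the cores of its long tasks from $I_p$. Put weight $\pi_p(k,J)$ on $(k,J,I)$ for each of the at most $\ell$ remaining intervals $I$.

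Every round has coverage at least $e$. The stalls of the last two kinds that belong to one thread are disjoint in time. By (6), each load is at most $\ell s_k^2$.

**Step 4: the cost.** The terms $1/\delta$ in stalls of the first and third kinds total at most $3\ell e(P+1)/\delta$.

Partition each interval of the third kind into its intersections with cores and its remaining frames. By (7) and (8), a short task in phase $p$ is charged at most $11\ell\,2^{\nu(t)}\pi_p(k,J)/L_k$. For each level, the windows $W_t$ of these tasks are disjoint subsets of $T_p$, so $\sum_t2^{\nu(t)}\le\ell m_k$. Short tasks thus cost at most $22\ell^2e(P+1)/\delta$ in total.

A long task is charged for its own stall and for at most two other frames. Since $1/\delta\le2^{\nu(t)}/L_k$, its total charge is at most
$$12\ell\,2^{\nu(t)}\bar\pi_t/L_k.\tag{9}$$
Write $2^{\nu(t)}=2^am_k$ and $t=qm_k$. Then $1\le a<\ell$, $2^a$ divides $q$, and $q\le P$. We claim that, for fixed $(a,q)$, the sum over all threads satisfies
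$$\sum\bar\pi_t\le4e.\tag{10}$$
Each thread has at most one such task. The tasks that receive samples only in phase $q$ contribute at most $e$. Any other task was due and incomplete when phase $q$ ended, so its thread had $J\ge n_k$ at that successful test. By (6), these tasks contribute at most
$$\sum_k\sum_{J\ge n_k}s_k^24^{-J}\le\tfrac43\cdot2e.$$
This proves (10).

If $2^a\le P+1$, there are at most $2(P+1)/2^a$ values of $q$. By (9), (10), and $m_k<2L_k/\delta$, the charge for this $a$ is at most $192\ell e(P+1)/\delta$.

If $2^a>P+1$, then $t=0$ and $\nu(t)=J$, so each party has at most one such task. By (6), $2^J\bar\pi_t\le s_k\sqrt{\bar\pi_t}$. Cauchy–Schwarz and (10) bound the charge for this $a$ by $24\ell\sqrt e\,S_-$.

Summing over $a$ and adding the earlier terms proves the lemma. ∎

### D. Proof of Theorem 1

Let $P_0=\sqrt\ell\,\delta\Delta/\epsilon^2$, which is at least $1$. Suppose $P<P_0$. Then $P+1\le2P_0$. Since $\epsilon S_-\le\Delta$, the cost in Lemma 3 is at most
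$$\big(217/4+24/\sqrt8\big)\ell^{5/2}\Delta\le63\,\ell^{5/2}\Delta.$$
Dividing the weights by $63\ell^{5/2}$ makes them feasible for (4). Thus $\mathcal E\ge\epsilon^2/(504\ell^{5/2})$, contrary to the hypothesis. So $P\ge P_0$, and Lemma 2 gives the result. ∎

### E. Proof of Theorem 2

Below, $C$ denotes absolute constants. Let $e=\min\{\mathcal E,\sigma_*^2\}$, and assume $e>0$.

**Step 1: from weights to paths.** Let $M$ be the number of stalls with $4^J\le4BR$, so that $\log M\le C\Lambda$. Set $\omega=e/(2M)$. Take an optimal solution of (4), and form $\lfloor u_A/\omega\rfloor$ copies of each stall. Every round is covered by at least $M$ copies.

Build $M$ paths from left to right. When a path needs a stall at round $r$, give it an unused copy containing $r$, shortened to begin at $r$. Such a copy exists, since each used copy containing $r$ is the current stall of another path. Each path partitions the rounds. With weight $\omega$ on each copy, the cost and load constraints still hold.

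Cut the paths into *pieces* as follows. A one-round stall is a *relay piece*. For any other stall, take a partition attaining $H_{k,J}$. When $4^j\le B$, we have $2^{-j}B|I|\ge\bar\tau_k(I)$. Each part therefore falls under one of two cases.

- Its value $h$ is attained at a level $j$ with $4^j>B$. We call it a *noisy piece* of level $j$.
- Its value is $\bar\tau_k(I)$. We cut it into single rounds. A round with $\tau_k^r\le\sqrt B$ is an *exact piece*. Any other round becomes a noisy piece of the level $j$ with $B<4^j\le4B$. For this level, $2^j+2^{-j}B\le3\bar\tau_k^r$.

Let $\lambda_{k,j}$ be the largest number of level-$j$ noisy pieces of party $k$ that share a round. Pieces from the first case contribute at most $\frac43s_k^2$ to $\omega4^j\lambda_{k,j}$. Pieces from the second case occur only if $e\le\sigma_k^2$, and contribute at most $4BM\omega\le2s_k^2$. Hence
$$\omega4^j\lambda_{k,j}\le4s_k^2.\tag{11}$$
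By greedy interval coloring, divide these pieces into $\lambda_{k,j}$ *lanes*, each consisting of pieces that are disjoint in time.

**Step 2: from paths to chains.** Each path becomes a chain of *links*. Link $i$ has an owner and a width $w_i$, and is plain or noisy. Each piece contributes a *segment* of consecutive links.

- A relay piece gives two plain links of width $1/\delta$, owned by parties $0$ and $1$.
- An exact piece at round $r$ gives $\tau_k^r+1$ plain links of width $1/L_k$, owned by $k$.
- A noisy piece $I$ of level $j$ gives one plain link followed by $n=\lceil4^{-j}B|I|+\log_2(4MR^2)\rceil$ noisy links. All have width $2^j/L_k$ and owner $k$.

Within each stall of two or more rounds, insert plain links of the same owner with geometrically changing widths. Choose them so that the stall begins and ends at width $1/\delta$, and adjacent widths differ by a factor of at most $2$. Joining widths $w$ and $w'$ adds total width $O(w+w')$.

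All links of party $k$ now have width at least $1/L_k$, and ownership changes only between links of width $1/\delta$. A stall $A$ has total width at most $C\Lambda c_A$, so
$$\omega\sum_iw_i\le C\Lambda\Delta.\tag{12}$$

**Step 3: the losses.** Fix smooth, nonnegative, nondecreasing functions $\Psi$ and $\Phi$. Require $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Require $\Phi'\ge1$ on $[-1,1]$, with $\Phi'$ compactly supported. Following [16], set
$$Q(a,a')=\Psi(-a)\Phi(-a')-\Psi(a)\Phi(a').$$
Both partial derivatives of $Q$ are nonpositive. Also, $Q$ and its derivatives vanish for $|a|\le\frac12$, and $\partial_2Q\le-1$ when $|a|\ge1\ge|a'|$.

Give link $i$ a scalar $y_i$, and put $a_i=y_i/w_i$. Write $i^-$ for its predecessor, with $a_{i^-}=1$ at the start of a chain. Order the noisy links of each lane by the times of their pieces, and then along the chain. Denote this order by $\prec$. For a noisy link, let
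$$\chi_i=1-\Psi\Big(\sum_{i'\succ i}\Psi\big(2|a_{i'^-}|\big)^2\Big),\qquad G_i=Q(a_{i^-},a_i)\,\chi_i.$$
A sample $z$ has independent Bernoulli coordinates $z_i$, with mean $q_i=4^{-j}/16$ at level $j$. This is the uniform distribution on a finite multiset. Define
$$f_z(y)=\sum_iw_iQ(a_{i^-},a_i)+\sum_{i\text{ noisy}}\Big(\frac{z_i}{q_i}-1\Big)w_iG_i.$$
Its mean $f$ is the first sum. Each term of $f$ has Hessian norm at most $C/w_i$, and each variable occurs in at most two terms. Hence $f$ is $CL_k$-smooth in party $k$'s variables, and the terms involving two owners form a $C\delta$-smooth function.

The gradient and Hessian of $G_i$ in the variables $a$ have norm at most $C$. Indeed, $\chi_i$ varies only where its inner sum is at most $1$, and there that sum has bounded gradient and a bounded diagonal Hessian.

If $i\prec i'$, then $G_{i'}$ and its derivatives vanish where $|a_{i'^-}|\le\frac12$, while $G_i$ and its derivatives vanish where $|a_{i'^-}|\ge\frac12$. So at most one noise term per lane is active at any point. Different lanes use disjoint variables, and each lane has a single owner and width. Moreover, $\mathbb E(z_i/q_i-1)^2\le16\cdot4^j$. It follows that
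$$\mathbb E\|\nabla_{kk}^2f_z\,v\|^2\le CL_k^2\|v\|^2,\qquad\mathbb E\|\nabla_k(f_z-f)\|^2\le C\sum_j4^j\lambda_{k,j}\le\frac{C\Lambda s_k^2}\omega.\tag{13}$$

Now give link $i$ a vector $x_i\in\mathbb R^d$ in its owner's block, and an independent uniform unit vector $\mathbf u_i$. For a large number $\varrho$, set
$$b(x)=\frac x{\sqrt{\varrho^2+\|x\|^2}},\qquad y_i=\varrho\langle\mathbf u_i,b(x_i)\rangle,\qquad\hat l_z=f_z(y)+\sum_i\sqrt{\varrho^2+\|x_i\|^2}.$$
We have $\|\nabla y_i\|\le1$. The Hessians of $y_i$ and of the last sum have norm at most $C/\varrho$, and $\nabla f_z$ is bounded. Thus, for $\varrho$ large enough independently of $d$, the bounds (13) also hold for $\hat l_z$. Furthermore, $\hat l_z$ is a sum of single-block functions and a $C\delta$-smooth function. Its mean $\hat F$ has initial gap at most $C\sum_iw_i$.

Integrate the Hessian bound along segments and use (12). For a large absolute constant $C_1$, the losses
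$$l_z(\Theta)=\frac\omega{C_1\Lambda}\,\hat l_z\big(\sqrt{\Lambda/\omega}\;\Theta\big)\tag{14}$$
satisfy Assumptions 1–3 with gap at most $\Delta$. They have the VFL form with identity embeddings. We continue in the coordinates of $\hat l_z$.

**Step 4: two likely events.** Link $i$ is *exposed* by the first query of its owner at which $\partial_if_z\ne0$ for some $z$ in the batch. A query is *informed* about $i$ if it occurs in a later round than the exposure, or is a later query of the owner in the same round. Treat the output as a query in round $R$.

Let $\mathcal G_1$ be the event that, for every $i$, all queries uninformed about $i$ have $|a_i|\le\frac14$. To bound its probability, fix all randomness except $\mathbf u_i$. List the queries by round, with the owner's queries last in each round. The uninformed queries form an initial part of this list.

Before exposure, answers depend on $\mathbf u_i$ only through the numbers $\langle\mathbf u_i,b(x_i)\rangle$. Thus each vector $b(x_i)$ in this part of the list is determined by the preceding inner products. There are at most $T=1+\sum_{k,r}\tau_k^r$ such vectors.

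Apply Gram–Schmidt to them. Given the earlier coefficients, the remaining component of $\mathbf u_i$ is rotation invariant in the orthogonal complement. So each new coefficient has second moment at most $1/(d-T)$. The projection of $\mathbf u_i$ onto their span therefore has expected squared norm at most $T/(d-T)$. Since $\|b\|\le1$, Markov's inequality and a union bound give $\Pr(\mathcal G_1)\ge\frac34$ for large $d$.

Next, draw the successive fresh batches $\mathcal B_0,\mathcal B_1,\dots$ in advance. Consider a noisy piece $I$ with noisy links $i_1,\dots,i_n$. Call it *open* if there are indices $r_0<R$ and $r_0\le r_1\le\dots\le r_n<r_0+|I|$ such that each $\mathcal B_{r_m}$ contains a sample with $z_{i_m}=1$. Coordinates of $z$ are independent, so this has probability at most
$$R\binom{n+|I|-1}n\Big(\frac{B4^{-j}}{16}\Big)^n\le R\Big(\frac3{16}\Big(1+\frac{|I|}n\Big)B4^{-j}\Big)^n\le R2^{-n}.$$
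The last step uses $4^j>B$ and $n\ge4^{-j}B|I|$. There are at most $MR$ pieces. So the event $\mathcal G_2$ that none is open has probability at least $\frac34$.

**Step 5: no chain is completed.** Assume $\mathcal G_1\cap\mathcal G_2$. At the query that exposes $i$, we have $|a_i|\le\frac14$. Neither the next link nor any gate $\chi$ contributes to the derivative in $y_i$, so
$$\partial_if_z=\partial_2Q(a_{i^-},a_i)\big[1+(z_i/q_i-1)\chi_i\big],\tag{15}$$
where the bracket is $1$ for a plain link. This can be nonzero only if $|a_{i^-}|>\frac12$. Unless $i$ begins a chain, the query is therefore informed about $i^-$. So the links of a chain are exposed in order, by distinct queries, and a change of owner requires a new round.

Call it a *violation* if the last link of a segment is exposed by the end of its piece. Suppose one occurs, and take the first, ordering queries by round, party, and iteration. Up to that query, no segment has had a link exposed before its piece began, because that would require an earlier violation. Hence all links of the violated segment were exposed during its piece.

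This is impossible for a relay piece, whose two links have different owners. It is also impossible for an exact piece, which has more links than its owner has queries.

For a noisy piece, consider the query that exposes one of its noisy links $i$. For every $i'\succ i$, the link $i'^-$ is $i$ itself, a later link of this segment, or a link whose piece has not begun. The query is uninformed about all of these, so $\chi_i=1$. The bracket in (15) is then $z_i/q_i$, and the current batch must contain a sample with $z_i=1$. This holds for each noisy link in order, so the piece is open, contrary to $\mathcal G_2$.

There is thus no violation, and the last link of each chain is never exposed.

**Step 6: the output gradient.** At the output, each chain has a first link $i$ with $|a_i|<1$. The properties of $Q$ give $-C\le\beta\le-1$, where $\beta=\partial_if$. Write $b=b(x_i)$, $\kappa=\sqrt{1-\|b\|^2}$, and $\zeta=\langle\mathbf u_i,b\rangle$, so that $|\zeta|\le w_i/\varrho$. Then
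$$\nabla_{x_i}\hat F=\beta\kappa(\mathbf u_i-\zeta b)+b,\qquad\|\nabla_{x_i}\hat F\|^2\ge\beta^2\kappa^2+1-\kappa^2-C|\zeta|\ge\tfrac12,$$
provided $\varrho$ was chosen large enough.

So $\|\nabla\hat F\|^2\ge M/2$ with probability at least $\frac12$. By (14),
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\ge\frac{\omega M}{4C_1^2\Lambda}=\frac e{8C_1^2\Lambda}.$$
Some fixed choice of the vectors $\mathbf u_i$ attains this bound. If all $s_k=0$, there are no noisy pieces, and (12)–(14) hold with $1$ in place of $\Lambda$. ∎

### F. Proofs of the Corollaries

*Corollary 1.* Every stall either has $c_A\ge|I|/L_*$, or has $J\ge1$ and $c_A\ge2^{-J}B|I|/L_k$. For feasible weights, stalls of the first kind have $\sum u_A|I|\le L_*\Delta$. For the others, Hölder's inequality gives
$$\sum u_A|I|\le\Big(\sum\frac{u_A|I|}{2^JL_k}\Big)^{2/3}\Big(\sum u_A|I|4^JL_k^2\Big)^{1/3}\le\Big(\frac\Delta B\Big)^{2/3}\Big(\frac43RS_+^2\Big)^{1/3}.$$
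Summing the coverage constraints over rounds yields $\mathcal E\le2U$.

Now suppose the speeds are constant, and let $I$ contain all rounds. Using either one-round stalls or a single stall $(k,0,I)$ gives $\mathcal E\ge\frac12\min\{\delta\Delta,L_*\Delta/R\}$.

If $S_+>0$, let $e=\min\{\epsilon_0^2,(S_+\Delta/(BR))^{2/3}\}$. For each $k$ with $s_k>0$, put weight $u_k=eL_k^2s_k^2/S_+^2$ on $(k,J_k,I)$, where $J_k$ is largest subject to $(4^{J_k}-1)u_k\le s_k^2$. Then $2^{-J_k}\le2\sqrt{u_k}/s_k$. If $J_k\ge1$, we also have $2^{J_k}\le2s_k/\sqrt{u_k}$. If $J_k=0$, we use $H_{k,0}(I)\le BR$. The cost is at most
$$e/\delta+2\sqrt e\,S_-+2BRe^{3/2}/S_+\le5\Delta.$$
Thus $\mathcal E\ge e/5$. Combining the two lower bounds proves the claim. ∎

*Corollary 2.* All sample gradients coincide, so any batch size can be simulated, and we may take $B\ge\max_{k,r}(\tau_k^r)^2$. Then $\ell=1$, $\sigma_*=\infty$, and only stalls with $J=0$ can have positive weight.

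Mark the last round of each of the $P^*$ intervals. A stall containing $n\ge1$ marks contains $n-1$ whole intervals, so it costs at least $n/\delta$. Summing coverage over the marks gives $\mathcal E\le\delta\Delta/P^*$.

Conversely, cut the rounds greedily into $P^*$ shortest qualifying intervals and a remainder. In the remainder, and in each interval without its last round, some party has fewer than $L_k/\delta$ iterations. Each of these sets is covered by a stall of cost at most $2/\delta$, and each last round costs $1/\delta$. Hence $\mathcal E\ge\delta\Delta/(3P^*+2)$.

Apply Theorem 2, and Theorem 1 with local SGD and $\epsilon^2=512\,\delta\Delta/P^*$. ∎
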